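# Equitability, symmetry, and independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinney and Atwal proved that no non-trivial dependence measure is a function of $R^2$ alone on noisy functional relationships. Their theorem has met two objections: it lets the noise carry a trend, and it says nothing about approximate equitability. Here we remove both limitations for symmetric measures, a class that includes mutual information, the maximal information coefficient and distance correlation. First we show that the impossibility persists when the noise is independent of the predictor and arbitrarily close to Gaussian. We then find exactly how equitable a symmetric measure can be. Over all independent noise with a smooth, bounded, positive density, the smallest achievable worst-case range of $R^2$ values sharing one score is an algebraic number $\gamma\approx0.3563$. The key step is a sharp inequality between the two signal-to-noise ratios of a relationship that has additive noise in both directions. Finally, we identify every family of such noise laws for which exact equitability is possible.

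## Introduction

Kinney and Atwal [1] examine a proposal of Reshef et al. [2]: that a dependence measure should score a relationship $y=f(x)+\eta$ by how noisy it is, whatever the function $f$. They formalize this as the requirement that the score be a function of $R^2$, the squared correlation between $f(x)$ and $y$. Their main theorem says that only trivial measures meet it.

The proof writes one joint distribution in two ways, by moving part of $f(x)$ into $\eta$. Murrell et al. [3] objected that such noise has a trend. If trends are forbidden, then $f$ is the regression function, and $R^2$ can be read off the joint distribution. Reshef et al. [4] added that the theorem concerns only exact equitability, and asked how equitable a measure can provably be. The theorem of [1] thus leaves untouched the most familiar setting, in which $\eta$ is independent of $x$.

The regression argument, however, needs to be told which variable is the response. Most measures used to screen pairs of variables are symmetric, meaning that $D[x;y]=D[y;x]$. Symmetry is one of Rényi's axioms [5], and it holds for mutual information, the maximal information coefficient (MIC) and distance correlation.

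Here we show that symmetry alone restores the impossibility, and we compute its exact cost. After fixing definitions, we give a sharp quantitative form of the theorem of [1] for arbitrary measures (Proposition 1). We then prove that no non-trivial symmetric measure is $R^2$-equitable, even for independent, nearly Gaussian noise (Theorem 1). Our main result (Theorem 2) determines the best approximate equitability at every noise level. For example, there are two relationships with smooth independent noise, one with $R^2=0.20$ and one with $R^2=0.55$, that no symmetric measure can tell apart. On the other hand, one symmetric measure separates any two such relationships whose $R^2$ values differ by more than $\gamma\approx0.3563$. Finally, we characterize the noise families that escape the obstruction (Theorem 3).

## Noisy relationships

Throughout, $x$ and $y$ are real random variables. A dependence measure $D[x;y]$ is any numerical function of their joint law. No continuity or invariance is assumed.

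A *relationship* is a joint law together with a decomposition
$$y=f(x)+\eta, \tag{1}$$
where $f$ is a Borel function, $f(x)$ and $\eta$ have finite variance, and $\operatorname{Var}y>0$. Its $R^2$ is the squared Pearson correlation between $f(x)$ and $y$, taken to be $0$ when $f(x)$ is constant.

**Definition.** A measure $D$ is **$R^2$-equitable** on a class of relationships if $D[x;y]=g(R^2)$ throughout the class, for some function $g$. It is **trivial** there if $g$ is constant on $(0,1)$. The **width** of any measure $D$ on the class is the supremum of the difference in $R^2$ between two members that receive the same score.

**Definition.** A noise law is **regular** if it has finite variance and a bounded, twice continuously differentiable density that is positive on $\mathbb R$. A relationship is **regular** if $\eta$ is independent of $x$ and has a regular law.

Regularity places no smoothness condition on $f$ or on the law of $x$. When $\eta$ is independent of $x$ and not constant, we use the signal-to-noise ratio $S$:
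$$S=\frac{\operatorname{Var}f(x)}{\operatorname{Var}\eta},\qquad 1+S=\frac{\operatorname{Var}y}{\operatorname{Var}\eta},\qquad R^2=\frac S{1+S}. \tag{2}$$
These quantities depend only on the joint law, since $f(x)-E[y|x]$ is constant.

## Noise with a trend

Kinney and Atwal allow any noise that is conditionally independent of $x$ given $f(x)$. For $0\le\varepsilon\le1$, let $\mathcal K_\varepsilon$ consist of their relationships for which
$$\operatorname{Var}E[\eta|x]\le\varepsilon\operatorname{Var}\eta .$$
Their theorem concerns $\mathcal K_1$, and the observation of [3] concerns $\mathcal K_0$. The two arguments can be made to meet.

**Proposition 1.** *The least width of a dependence measure on $\mathcal K_\varepsilon$ is $\varepsilon$. If $\varepsilon>0$, every $R^2$-equitable measure on $\mathcal K_\varepsilon$ is trivial.*

*Proof.* Let $\rho=\operatorname{Var}E[y|x]/\operatorname{Var}y$. Cauchy–Schwarz gives $R^2\le\rho$. The best affine predictor of $y$ from $f(x)$ has error $(1-R^2)\operatorname{Var}y$, which is at most $\operatorname{Var}\eta$. Hence
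$$(1-\rho)\operatorname{Var}y=E\operatorname{Var}(\eta|x)\ge(1-\varepsilon)\operatorname{Var}\eta\ge(1-\varepsilon)(1-R^2)\operatorname{Var}y.$$
So $0\le\rho-R^2\le\varepsilon$, and the measure $\rho$ has width at most $\varepsilon$.

Conversely, let $(x,y)$ be standard bivariate normal with correlation $\sqrt\rho\in(0,1)$. The choice $f(x)=\sqrt\rho\,x$ has independent noise and $R^2=\rho$. Now take $f$ to be the least-squares fit of $y$ by an affine function of $e^{\theta x}$, with $\theta>0$. This $f$ is injective, so the noise is admissible in the sense of [1]. Its $R^2$ is $r=\rho\theta^2/(e^{\theta^2}-1)$, which ranges over $(0,\rho)$. Also $\operatorname{Var}\eta=1-r$ and $\operatorname{Var}E[\eta|x]=\rho-r$.

Thus one joint law carries both values $r$ and $\rho$ within $\mathcal K_\varepsilon$ whenever $0<\rho-r\le\varepsilon(1-r)$. The width is therefore at least $\varepsilon$, and for $\varepsilon>0$ any $g$ is locally constant on $(0,1)$. $\square$

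The original obstruction therefore disappears with the trend. An impossibility theorem for independent noise must assume something about $D$, and we will assume only symmetry.

## Log-gamma and logit-beta noise

Let $\Gamma_a,\Gamma_b$ denote independent gamma variables with shapes $a,b>0$ and unit scale. Two regular noise laws will recur.

- The *log-gamma* law $LG(a)$ is that of $\log\Gamma_a$. Its density is proportional to $\exp(at-e^t)$, and its variance is $\tau(a)$.
- The *logit-beta* law $LB(a,b)$ is that of $\log(\Gamma_a/\Gamma_b)$. Its density is proportional to $e^{at}(1+e^t)^{-a-b}$, and its variance is $\tau(a)+\tau(b)$.

Here $\tau$ is the trigamma function,
$$\tau(a)=\sum_{n\ge0}\frac1{(a+n)^2}=\int_0^\infty e^{-at}\phi(t)\,dt,\qquad \phi(t)=\frac t{1-e^{-t}}.$$
The series gives the first two facts below. The third follows from $a\tau(a)=1+\int_0^\infty e^{-at}\phi'(t)\,dt$ and $0<\phi'<1$.

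- **(T1)** $\tau$ decreases continuously and strictly from $\infty$ to $0$.
- **(T2)** $a^2\tau(a)$ is increasing, and tends to $1$ as $a\to0$.
- **(T3)** $\omega(a)=a\tau(a)$ has $\omega'<0$ and $\omega''>0$, and tends to $1$ as $a\to\infty$.

By Stirling's formula and Scheffé's lemma, $\sqrt a\,\log(\Gamma_a/a)$ converges in total variation to a standard Gaussian as $a\to\infty$. We write $\sigma(t)=e^t/(1+e^t)$.

## Symmetric $R^2$-equitability fails under independent noise

**Theorem 1.** *Fix any $K>0$. Consider the relationships in which $x$ has a smooth log-concave density, $f(x)$ is $-x$ or $-\log(1+e^x)$, and $\eta$ is independent log-gamma noise of shape at least $K$. Every symmetric measure that is $R^2$-equitable on this class is trivial.*

Since $K$ is arbitrary, the noise can be confined to any total variation neighborhood of the Gaussian laws.

*Proof.* Let $x=\log\Gamma_c$ and $y=\log(\Gamma_a/\Gamma_c)$. Then
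$$y=-x+\log\Gamma_a,\qquad x=-\log(1+e^y)+\log(\Gamma_a+\Gamma_c). \tag{3}$$
The sum $\Gamma_a+\Gamma_c$ is gamma of shape $a+c$ and is independent of the ratio $\Gamma_a/\Gamma_c$ [6]. So both equations are relationships with independent log-gamma noise. (This pair is known in causal inference as a model whose direction cannot be identified [7, 8].) A symmetric measure gives the two relationships the same score.

By Eq. 2, their signal-to-noise ratios $S$ and $\tilde S$ satisfy
$$S=\frac{\tau(c)}{\tau(a)},\qquad 1+\tilde S=\frac{\tau(c)}{\tau(a+c)}. \tag{4}$$
By (T3),
$$\frac1{\tau(a+c)}=\frac{a+c}{\omega(a+c)}>\frac a{\omega(a)}+\frac c{\omega(c)}=\frac1{\tau(a)}+\frac1{\tau(c)},$$
and so $\tilde S>S$.

Now take $S$ and $c$ as the parameters, with $a=\tau^{-1}(\tau(c)/S)$. Then $a$ is continuous and increasing in both parameters, and $\tilde S=\tilde S(S,c)$ is continuous. As $c\to\infty$, (T3) gives $a/c\to S$. As $c\to0$, (T2) gives $a/c\to\sqrt S$. The same two facts, applied to Eq. 4, give
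$$\lim_{c\to\infty}\tilde S=S,\qquad \lim_{c\to0}\,(1+\tilde S)=(1+\sqrt S)^2. \tag{5}$$

Fix $0<S_0<S_1$. Choose $c_0\ge K$ so large that $a\ge K$ whenever $S\ge S_0$ and $c\ge c_0$. Let $\Delta>0$ be the minimum of $\tilde S(S,c_0)-S$ over $[S_0,S_1]$. For each $S$ in this interval, $\tilde S(S,c)$ takes every value in $(S,S+\Delta]$ as $c$ runs over $[c_0,\infty)$. Hence $g$, viewed as a function of the signal-to-noise ratio, is constant on each $[S,S+\Delta]$. It is therefore constant on $[S_0,S_1]$, and this interval was arbitrary. $\square$

## The best approximate equitability

For $0\le r<1$, put
$$U(r)=1-\frac{1-r}{(\sqrt r+\sqrt{1-r})^2},\qquad \gamma=\max_r\,[U(r)-r].$$
In terms of $A=\sqrt{r/(1-r)}$,
$$U(r)=1-\frac1{(1+A)^2},\qquad U(r)-r=\frac{2A}{(1+A^2)(1+A)^2}.$$
The maximum occurs at the positive root of $3A^3+A^2+A=1$. There $r\approx0.1806$ and $\gamma\approx0.3563$.

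**Theorem 2.** *The least width of a symmetric dependence measure on the regular relationships is $\gamma$. More precisely:*

*(a) Whenever $0<r<\tilde r<U(r)$, there are two regular relationships, with $R^2=r$ and $R^2=\tilde r$, to which every symmetric measure gives the same score.*

*(b) There is a symmetric measure $D^*$, taking values in $[0,1]$ and vanishing exactly under independence, such that every regular relationship satisfies*
$$D^*\le R^2\le U(D^*).$$

Part (a) follows from Eqs. 3 and 5 and the intermediate value theorem. The two relationships differ by an exchange of coordinates, so a symmetric statistic has the same distribution under both at every sample size.

Part (b) requires showing that nothing is worse than Eq. 3. Call a joint law *reversible* if it admits regular relationships in both directions,
$$y=f(x)+\eta,\qquad x=h(y)+\xi. \tag{6}$$
Write $S$ and $\tilde S$ for their respective signal-to-noise ratios.

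**Proposition 2.** *Every reversible law satisfies*
$$\sqrt{1+S}\le1+\sqrt{\tilde S}, \tag{7}$$
*and likewise with $S$ and $\tilde S$ exchanged.*

We prove this in the next two sections. It says that each of the two $R^2$ values is at most $U$ of the other.

*Proof of Theorem 2(b).* If a joint law admits a regular relationship in exactly one direction, let $D^*$ be its $R^2$. If it admits both, let $D^*$ be the smaller $R^2$. If it admits neither, let $D^*$ be the squared Linfoot correlation $1-2^{-2I}$, where $I$ is the mutual information in bits [9].

This measure is symmetric, and in each case it vanishes exactly under independence. Proposition 2 and $U(r)\ge r$ give $D^*\le R^2\le U(D^*)$. So $D^*$ has width at most $\gamma$, while (a) shows that no symmetric measure has smaller width. $\square$

The same constant governs the large-sample "interpretable intervals" of [4]. Let $J_r$ be the smallest closed interval containing all scores of relationships with $R^2=r$. The interpretable interval of a score $t$ is the smallest closed interval containing $\{r:t\in J_r\}$. The supremum of the lengths of these intervals is at least the width. For $D^*$ it is at most $\gamma$, because $J_r\subseteq[r-\gamma,r]$.

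Some measures, including MIC and mutual information, are also invariant under strictly increasing transformations of $x$. For these, Theorem 1 and Theorem 2(a) transfer to $x$ uniform on $(0,1)$. One replaces $x$ by $F(x)$ and $f$ by $f\circ F^{-1}$, where $F$ is the distribution function of $x$.

## Reversible relationships

The following lemma is in substance the classification of Zhang and Hyvärinen [7, Theorem 8], and we do not claim it as new. On the exponential scale, the two non-Gaussian densities are familiar examples of conditionally specified distributions [10]. We include a proof because we need closed forms and have not assumed that $f$ and $h$ are smooth.

**Lemma 1.** *Let $(x,y)$ be reversible and dependent. After invertible affine changes of $x$ and of $y$, the law is bivariate Gaussian, or has density proportional to*
$$e^{ax+by}\,(1+je^x+ke^y+e^{x+y})^{-d},\qquad a,b\in(0,d),\quad j,k\ge0,\quad jk<1, \tag{8}$$
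*or has density proportional to*
$$\exp(ax+by-je^x-ke^y-e^{x+y}),\qquad a,b>0,\quad j,k\ge0. \tag{9}$$

Up to translation, $\xi\sim LB(a,d-a)$ and $\eta\sim LB(b,d-b)$ in Eq. 8, while $\xi\sim LG(a)$ and $\eta\sim LG(b)$ in Eq. 9. Affine changes do not affect $S$ or $\tilde S$.

*Proof. Step 1: smoothness.* Let $e^\nu$ and $e^\kappa$ be the densities of $\eta$ and $\xi$. By bounded convergence, $x$ and $y$ have positive continuous densities $p_1$ and $p_2$. Almost everywhere, the joint density is
$$p(x,y)=p_1(x)e^{\nu(y-f(x))}=p_2(y)e^{\kappa(x-h(y))}. \tag{10}$$
Let $F_\eta$ be the distribution function of $\eta$. Integrating over $y\le0$ gives, for almost every $x$,
$$F_\eta(-f(x))=\frac1{p_1(x)}\int_{-\infty}^0p_2(y)e^{\kappa(x-h(y))}\,dy.$$
The right side is continuous, with values in $(0,1)$. We may therefore take $f$, and likewise $h$, to be continuous. Then Eq. 10 holds everywhere. Neither function is constant, since $x$ and $y$ are dependent.

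For fixed $y_1,y_2$, Eq. 10 gives
$$\nu(y_1-f(x))-\nu(y_2-f(x))=\kappa(x-h(y_1))-\kappa(x-h(y_2))+\text{const}. \tag{11}$$
Since $\nu$ is not affine, for each $x_0$ we can arrange $\nu'(y_1-f(x_0))\ne\nu'(y_2-f(x_0))$. The inverse function theorem then shows that $f$ is $C^2$ near $x_0$. The same holds for $h$. Applying $\partial_x\partial_y$ to the logarithm of Eq. 10 now gives
$$\nu''(t)f'(x)=\kappa''(s)h'(y),\qquad t=y-f(x),\quad s=x-h(y). \tag{12}$$

*Step 2: a local equation.* Call $(x_0,y_0)$ *good* if the two sides of Eq. 12 are nonzero there and $f'(x_0)h'(y_0)\ne1$. Near a good point, $(s,t)$ is a $C^2$ coordinate system. With $\nu_1=\log|\nu''|$ and $\kappa_1=\log|\kappa''|$,
$$\nu_1(t)-\kappa_1(s)=\log|h'(y)|-\log|f'(x)|. \tag{13}$$
The right side is $C^1$, so $\nu$ and $\kappa$ are locally $C^3$. Eq. 11, with $y_1\ne y_2$ close to $y_0$, then shows that $f$ is $C^3$ near $x_0$. Likewise $h$ is $C^3$ near $y_0$. By Eq. 13 again, $\nu_1$ and $\kappa_1$ are locally $C^2$.

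Apply $\partial_x\partial_y$ to Eq. 13 and divide by Eq. 12:
$$\frac{\nu_1''(t)}{\nu''(t)}=\frac{\kappa_1''(s)}{\kappa''(s)}.$$
Since $s$ and $t$ vary independently, both sides are locally equal to one constant $\alpha$.

*Step 3: the equation is global.* Suppose that $\nu''(t_0)\ne0$ and that the curve $y=f(x)+t_0$ has no good point. At each point of the curve, either $f'(x)=0$ or $f'(x)h'(y)=1$. The product $f'(x)h'(y)$ is continuous and $f'\not\equiv0$, so the product is identically $1$.

It follows that $s$ is constant on the curve, and Eq. 12 shows that $f'(x)^2$ is constant. So $f$ is affine with some slope $\beta\ne0$, and $h$ is affine with slope $1/\beta$. Eq. 6 then gives $\operatorname{Var}y>\beta^2\operatorname{Var}x>\operatorname{Var}y$, a contradiction.

Step 2 therefore applies at every $t_0$ with $\nu''(t_0)\ne0$. On each component of $\{\nu''\ne0\}$, the function $\log|\nu''|$ is a constant multiple of $\nu$ plus an affine function. It cannot tend to $-\infty$ at a finite endpoint, so the component is all of $\mathbb R$. Integrability of $e^\nu$ forces $\nu''<0$. The same argument applies to $\kappa$. Hence, with a common $\alpha$,
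$$\nu_1''=-\alpha e^{\nu_1},\qquad \kappa_1''=-\alpha e^{\kappa_1}\qquad\text{on }\mathbb R.$$

*Step 4: solving it.* If $\alpha<0$, then $\nu_1$ is strictly convex and tends to $+\infty$ in some direction. The identity $(\nu_1')^2=2|\alpha|e^{\nu_1}+\text{const}$ makes it blow up at a finite point. So $\alpha\ge0$. Put $u=e^x$ and $v=e^y$, after the rescalings made below.

Suppose $\alpha>0$, and let $d=2/\alpha$. The solutions $e^{\nu_1(t)}=d\beta^2\sigma'(\beta t+\theta)$, with $\beta>0$ and $\theta\in\mathbb R$, realize all initial conditions. Rescale $x$ and $y$, and absorb shifts into $f$ and $h$. Up to additive constants,
$$\nu(t)=bt-d\log(1+e^t),\qquad \kappa(s)=as-d\log(1+e^s),$$
where $a,b\in(0,d)$ by integrability. By Eq. 10, $(pe^{-ax-by})^{-1/d}$ is affine in each of $u$ and $v$ separately. It thus equals $k_{00}+k_{10}u+k_{01}v+k_{11}uv$.

Positivity for all $u,v>0$ makes the coefficients nonnegative, and dependence gives $k_{00}k_{11}\ne k_{10}k_{01}$. Replacing $y$ by $-y$ exchanges these two products and replaces $b$ by $d-b$. So we may assume that $k_{00}k_{11}$ is the larger. A translation gives Eq. 8.

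Suppose $\alpha=0$. Then $\nu_1$ and $\kappa_1$ are affine, so after rescaling and shifting each noise is Gaussian or log-gamma.

- If both are Gaussian, Eq. 12 makes $f'$ constant. Then $\log p$ has constant Hessian, and the law is Gaussian.
- If only one is Gaussian, say $\eta$, Eq. 12 makes $(e^{-h})'$ a nonzero constant. This is impossible for a positive function on $\mathbb R$.
- If $\xi\sim LG(a)$ and $\eta\sim LG(b)$, then $ax+by-\log p$ is affine and increasing in each of $u$ and $v$. It equals $k_{00}+ju+kv+k_{11}uv$ with $j,k,k_{11}\ge0$. Dependence gives $k_{11}>0$, and a translation gives Eq. 9. $\square$

## A sharp bound on the two signal-to-noise ratios

We now prove Proposition 2. Reversibility is preserved when $x$ and $y$ are exchanged, so it suffices to prove Eq. 7. Independent and Gaussian laws have $S=\tilde S$ and satisfy it.

The main case is Eq. 8 with $j,k>0$. After a translation,
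$$p(x,y)\propto e^{ax+by}(1+e^x+e^y+Ce^{x+y})^{-d},\qquad C>1. \tag{14}$$
Let $G(y)=\log\dfrac{1+Ce^y}{1+e^y}$. The bracket in Eq. 14 factors as $(1+e^y)(1+e^{x+G(y)})$. Therefore
$$x=-G(y)+\xi,\qquad \xi\sim LB(a,d-a),\qquad p_2(y)\propto e^{by-aG(y)}(1+e^y)^{-d}. \tag{15}$$
Similarly we may take $\eta\sim LB(b,d-b)$.

The map $(x,y)\mapsto(-x-\log C,\,-y-\log C)$ preserves the form of Eq. 14 and replaces $(a,b)$ by $(d-a,d-b)$. So we may assume $a\le b$. Set
$$\lambda=a/b\le1,\qquad w(y)=y-\lambda G(y).$$
Eq. 7 will be the triangle inequality for $y=w(y)+\lambda G(y)$, once we control the first term.

**Lemma 2.** $\operatorname{Var}w(y)\le\operatorname{Var}\eta$.

*Proof.* We show that, once their means are aligned, the density of $w(y)$ exceeds that of $\eta$ only on an interval. In this proof put
$$s=\sigma(y),\quad t=\sigma(y+\log C),\quad \delta=\lambda(t-s),\quad m=s+t-1,\quad \zeta=\frac\delta{1-\delta},$$
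and $V=s(1-s)+t(1-t)$. Then $0<s<t<1$ and $0<\delta\le t-s$. Differentiation in $y$ gives
$$w'=1-\delta,\qquad \delta'=-\delta m,\qquad \frac{w''}{w'}=\zeta m,\qquad (\zeta m)'=\zeta\Big(V-\frac{m^2}{1-\delta}\Big).$$
Since $w'>0$ and $G$ is bounded, $w$ is an increasing diffeomorphism of $\mathbb R$.

Choose $\theta$ so that $w(y)$ and $\eta-\theta$ have the same mean, and let $\pi_1$ and $\pi_0$ be their respective densities. By Eq. 15,
$$\Lambda(y):=\log\frac{\pi_1(w(y))}{\pi_0(w(y))}=d\log(1+e^{w+\theta})-d\log(1+e^y)-\log w'+\text{const}.$$
We claim that $\Lambda''<0$ wherever $\Lambda'=0$.

Put $q=\sigma(w+\theta)\,w'$, so that $0<q<1-\delta$. Then
$$\Lambda'=d(q-s)-\zeta m,\qquad q'=q(1-\delta-q)+q\zeta m=q(1-q)-q\zeta(1-\delta-m).$$
At a critical point we have $d(q-s)=\zeta m$. Using $q(1-q)-s(1-s)=(q-s)(1-q-s)$, we obtain there
$$\frac{\Lambda''}\zeta=m(1-q-s)+\frac{m^2}{1-\delta}-V-dq(1-\delta-m). \tag{16}$$
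Since $q-s$ has the sign of $m$, the first term is at most $m(1-2s)$. Also $1-\delta-m\ge2(1-t)>0$, so the last term is negative.

Suppose $m\le0$. Then $|m|=1-s-t$ is less than each of $1-\delta$, $1-s$ and $1-t$. Dropping the last term of Eq. 16,
$$\Lambda''/\zeta\le-|m|(1-2s)+|m|-V=2s|m|-V\le(s+t)|m|-V<0.$$

Suppose $m>0$. Then $m<s<q<1-\delta$, so
$$dq(1-\delta-m)>dq(q-s)=q\zeta m>\zeta m^2.$$
Because $1/(1-\delta)-\zeta=1$, Eq. 16 gives
$$\Lambda''/\zeta<m(1-2s)+m^2-V=m(t-s)-V<s(1-s)-V<0.$$
This proves the claim.

Thus $\Lambda$ has no local minimum, and $J=\{\pi_1>\pi_0\}$ is an open interval. We finish with the crossing argument of Karlin and Novikoff [11]. The difference $\pi_1-\pi_0$ integrates every affine function to zero. This rules out $J=\mathbb R$. It also rules out a half-line with endpoint $z_1$, since $(z-z_1)(\pi_1-\pi_0)$ would then have one sign and a nonzero integral. If $J$ is empty, then $\pi_1=\pi_0$. If $J=(z_1,z_2)$ is bounded, then
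$$\operatorname{Var}w(y)-\operatorname{Var}\eta=\int(z-z_1)(z-z_2)\,[\pi_1(z)-\pi_0(z)]\,dz\le0.\qquad\square$$

*Proof of Proposition 2.* For Eq. 14 with $a\le b$, (T2) and (T1) give
$$\lambda^2\operatorname{Var}\xi=\frac{a^2\tau(a)}{b^2}+\lambda^2\tau(d-a)\le\tau(b)+\tau(d-b)=\operatorname{Var}\eta.$$
Write $\operatorname{sd}$ for standard deviation. By Lemma 2,
$$\operatorname{sd}y\le\operatorname{sd}w(y)+\lambda\operatorname{sd}G(y)\le\operatorname{sd}\eta+\lambda\sqrt{\tilde S}\,\operatorname{sd}\xi\le\big(1+\sqrt{\tilde S}\big)\operatorname{sd}\eta.$$
By Eq. 2, this is Eq. 7.

The remaining cases follow by approximation. Let $L$ be the logarithm of the expression in Eq. 8 or Eq. 9. Put $j_n=j+1/n$, $k_n=k+1/n$ and $Q_n=j_ne^x+k_ne^y+e^{x+y}$. In the two cases respectively, define
$$L_n=ax+by-d\log(1+Q_n),\qquad L_n=ax+by-n\log(1+Q_n/n).$$
For large $n$, $e^{L_n}$ is proportional to a translate of Eq. 14. In the first case $C=1/(j_nk_n)>1$. In the second, $d=n$ and $C=n/(j_nk_n)>1$.

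The functions $L_n$ are concave and converge to $L$ locally uniformly. Since $L$ is concave and $e^L$ is integrable, $L$ tends to $-\infty$ at infinity. Choose $T$ with $L\le L(0)-2$ on the circle of radius $T$. For large $n$, concavity gives $L_n(z)\le L_n(0)-|z|/T$ outside that circle.

By dominated convergence, the variances of $x$ and $y$ converge to those of the limit law. The noise variances are unchanged in the first case. In the second they converge, since $\tau(a)+\tau(n-a)\to\tau(a)$, and likewise for $b$. Hence $S$ and $\tilde S$ converge, and Eq. 7 passes to the limit. By Lemma 1, no other cases exist. $\square$

## Noise families that allow exact equitability

The obstruction can be avoided if enough is known about the noise. We can say exactly how much.

**Definition.** Two noise laws **clash** if, up to an invertible affine map of each, they are $LG(a)$ and $LG(b)$ with $a<b$, or $LB(a,d-a)$ and $LB(b,d-b)$ with $a<b\le d/2$.

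**Theorem 3.** *Let $\mathcal N$ be a set of regular noise laws, closed under invertible affine maps. Consider the regular relationships with noise in $\mathcal N$. If no two members of $\mathcal N$ clash, some symmetric measure equals $R^2$ on all of them. Otherwise every symmetric measure has positive width on them.*

*Proof.* Suppose there is no clash. It suffices to show that $S=\tilde S$ for every reversible law with both noises in $\mathcal N$. The construction of $D^*$, using only relationships with noise in $\mathcal N$, then gives the required measure.

Independent and Gaussian laws are immediate. By Lemma 1, what remains is Eq. 9 with $a=b$, and Eq. 8 with $b\in\{a,d-a\}$. After replacing $y$ by $-y$ if necessary, the density has the form
$$e^{a(x+y)}\,\Phi(k_{10}e^x+k_{01}e^y+k_{11}e^{x+y}),$$
with $\Phi$ positive and decreasing and all coefficients nonnegative. If $k_{10}$ or $k_{01}$ were zero, this would be monotone along every line $x+y=\text{const}$, and so not integrable. Hence both are positive, and a translation $(x,y)\mapsto(x+\theta,y-\theta)$ makes them equal. The law is then exchangeable, so $S=\tilde S$.

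Now suppose there is a clash. We need a reversible law with the two given noises and $S\ne\tilde S$. For log-gamma laws, use Eq. 3 with $c=b-a$.

For logit-beta laws, use Eq. 14 with $C=1+\varepsilon$ and let $\varepsilon\downarrow0$. Uniformly in $y$, we have $G(y)=\varepsilon\sigma(y)+O(\varepsilon^2)$. By Eq. 15, $\sigma(y)$ converges in law to the beta distribution with parameters $b$ and $d-b$. Therefore
$$\frac{\tilde S}{\varepsilon^2}\to\frac{b(d-b)}{d^2(d+1)\,[\tau(a)+\tau(d-a)]}.$$
The same holds for $S$ with $a$ and $b$ exchanged. So $S/\tilde S\to M(a)/M(b)$, where
$$M(a)=a(d-a)[\tau(a)+\tau(d-a)]=(d-a)\,\omega(a)+a\,\omega(d-a).$$
By (T3), the first summand has second derivative $(d-a)\omega''(a)-2\omega'(a)>0$. The second summand is its reflection about $d/2$. So $M$ is strictly convex and symmetric about $d/2$, which gives $M(a)>M(b)$. Thus $S\ne\tilde S$ for small $\varepsilon$. $\square$

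Comparing log-densities shows that clashing laws are never affine images of each other. So any one regular noise shape, at unknown scale, permits a symmetric measure equal to $R^2$. This covers Gaussian noise, although Theorem 1 shows that the conclusion fails on every total variation neighborhood of it.

## Toy examples

The simplest instance of Eq. 3 uses two independent unit exponentials, $a=c=1$. The relationship of $y$ to $x$ is linear, with $R^2=1/2$. The relationship of $x$ to $y$ has
$$R^2=1-\frac{\tau(2)}{\tau(1)}=\frac6{\pi^2}\approx0.61.$$
Taking instead $c=2a\to0$ gives the limiting pair $R^2=1/5$ and $R^2=5/9$. Their difference, $16/45$, is within $0.001$ of $\gamma$.

Block-diagonal scatter plots, like those used against MIC in [1], show why Theorem 2(b) needs a positive noise density. Take any bounded noise law of variance one, such as a uniform law. Let $\xi$ and $\eta$ have this law, let $B$ be Bernoulli with parameter $\theta$, and take all three independent. Given any $S,\tilde S>0$, put
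$$x=\sqrt{\frac{\tilde S}{\theta(1-\theta)}}\;B+\xi,\qquad y=\sqrt{\frac{S}{\theta(1-\theta)}}\;B+\eta.$$
For small $\theta$, both coefficients exceed the diameter of the noise support. Then $B$ is a function of $x$ and also a function of $y$. Both directions are therefore relationships with independent noise, and their signal-to-noise ratios are the arbitrary numbers $S$ and $\tilde S$. With even one bounded noise law, every symmetric measure has width $1$.

## Discussion

The least achievable widths are as follows.

| Noise allowed | Any measure | Symmetric measure |
|---|---|---|
| Trend at most a fraction $\varepsilon$ of the noise variance | $\varepsilon$ | $1$ |
| All independent noise | $0$ | $1$ |
| All regular independent noise | $0$ | $\gamma\approx0.3563$ |
| Independent noise of one regular shape | $0$ | $0$ |

The zeros in the middle column are the observation of Murrell et al. [3]. They show that symmetry cannot be dropped from Theorems 1 and 2. The theorem of Kinney and Atwal [1] is the qualitative part of Proposition 1 at $\varepsilon=1$.

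Other responses to [1] have changed the criterion or studied particular statistics. Ding and Li [12] consider equitability under mixture noise, and Strothmann et al. [13] construct measures with an asymmetric form of self-equitability. Reshef et al. [14] compare the $R^2$-equitability of estimators by simulation. Theorem 2 instead bounds all symmetric measures at once.

Reversible relationships come from work on causal direction [7, 8, 15], where the question is whether a reverse model exists. What matters for equitability is how far its $R^2$ can be from the forward one. Proposition 2 and Eq. 5 answer this sharply: $|S-\tilde S|\le2\sqrt{\min(S,\tilde S)}$. The choice of $w$ in Lemma 2 was suggested by the known bound $\operatorname{Var}\log p(y)\le1$ for a log-concave density $p$ on the line [16], although the proof does not use that bound.

Two limitations should be noted. The measure $D^*$ is a population quantity built to show that $\gamma$ is optimal, and we make no claim about estimating it. Also, Theorem 2(b) does not cover positive noise densities that are not smooth, such as the Laplace density. Neither limitation affects the lower bounds, which apply to every symmetric measure on any class containing the relationships of Eq. 3.
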